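\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\begin{document}

\title{A Short Proof that Energy-Optimal Speeds Are Monotone in a
Fixed-Time Cooperative Lane Change Maneuver}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the lane change model of Chen, Cassandras and Tahmasbi-Sarvestani, two
vehicles open a gap for a third. Each is a double integrator with bounded
speed and acceleration, and minimizes its integrated squared acceleration
over a fixed horizon under a terminal position constraint. Their main
structural theorem states that, for the terminal positions the model
prescribes, the front vehicle never brakes and the rear vehicle never
accelerates. We prove it in a few lines by holding the speed constant
throughout one excursion from a fixed level. The proof covers measurable
controls and keeps the speed-dependent safety constraint. We also give short
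proofs of the explicit control law in the absence of a safety constraint, and
of the sign theorems for the third vehicle, which must stay a constant
distance or more behind a constant-speed leader.
\end{abstract}

\section{Introduction}

Connected and Automated Vehicles (CAVs) can make room for one another, and so
can change lanes where a vehicle acting alone would have to wait. Planning
such a maneuver leads to optimal control problems with state constraints.
These become much easier once the sign of the optimal acceleration is known.

The problem of one vehicle with speed and acceleration limits is well
understood. Meng and Cassandras \cite{meng} derived its optimal control by the
direct adjoining method, starting from a no-braking lemma for free terminal
time. Mahbub and Malikopoulos \cite{mahbub} gave conditions that determine
which limits become active. Building on this line of work, Tzortzoglou, Beaver
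and Malikopoulos \cite{tzortzoglou} obtained all switching times in closed
form. These derivations rest on Pontryagin's principle.

In a cooperative lane change, a safe distance must also be maintained. Chen,
Cassandras and Tahmasbi-Sarvestani \cite{chen} consider a vehicle $C$ that
follows an uncontrolled vehicle $U$ and prepares to enter the next lane,
behind vehicle $1$ and ahead of vehicle $2$.\footnote{All comparisons and
theorem numbers refer to the arXiv text \cite{chen}. We have not seen the text
of its later journal version.} Their Theorem~1 states that the optimal
controls satisfy $u_1^*\geq0$ and $u_2^*\leq0$. It underlies their explicit
solutions and is invoked in later work \cite{armijos}. Their proof sets the
control to zero on an interval where it has the wrong sign, taking the sign to
be correct elsewhere. This shifts all later speeds, possibly past a limit.
Restoring feasibility takes five auxiliary controls in all and a case analysis
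for each vehicle. We know of no shorter proof of the full statement.

Our aim is a proof in which the speed limits need no analysis. We keep from
\cite{chen} the idea of switching the control off, but do so \emph{from the
time the speed leaves a level until it returns to that level}. This removes a
period of braking together with the acceleration that undoes it, or vice
versa. Later speeds are unchanged and no new speed value appears. That settles
vehicle $2$, and multiplying the control by a constant settles vehicle $1$.
Truncation at a level is a classical device of the calculus of variations, and
related monotonicity results for autonomous problems with fixed endpoints
appear in \cite{cupini}. We also reprove Theorems 2--6 of \cite{chen}. The
contribution lies in the proofs, which use neither Pontryagin's principle nor
any result of the cited papers.

Section II states the model. Section III proves the main theorem and then its
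companions. Section IV works through an example, and Section V concludes.

\section{Problem Formulation}

Fix a horizon $t_f>0$. Each vehicle $i=1,2,C$ has a given initial state and
obeys
\begin{gather}
\dot x_i=v_i,\qquad \dot v_i=u_i, \label{dyn}\\
u_{i\min}\leq u_i\leq u_{i\max},\qquad v_{i\min}\leq v_i\leq v_{i\max}
\label{box}
\end{gather}
on $[0,t_f]$, where $u_{i\min}<0<u_{i\max}$ and $v_i(0)$ is within the speed
limits. We drop the index when discussing a single vehicle. A measurable
control is \emph{admissible} if \eqref{box} holds. Statements about controls
are meant almost everywhere, so $u\geq0$ exactly when $v$ is nondecreasing.
The admissible controls form a convex set containing $0$.

Let $\bar x(t)=x(0)+v(0)t$ be the position under zero control. The energy of a
control and its effect on the terminal position are
\begin{align*}
J(u)&=\frac12\int_0^{t_f}u(t)^2\,dt,\\
D(u)&=x(t_f)-\bar x(t_f)=\int_0^{t_f}(t_f-t)u(t)\,dt.
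\end{align*}
Each vehicle has a target $x_{i,f}$, and we put
$\Delta_i=x_{i,f}-\bar x_i(t_f)$. The safe distance ahead of vehicle $2$ is
$d_2(v_2)$, where $d_2$ is any nondecreasing function. In \cite{chen} it is
$d_2(v)=\phi v+\delta$ with $\phi>0$. As there, we write safety constraints as
strict inequalities. The proofs apply equally to non-strict ones.

\section{Optimal Control Solution}

\textbf{Terminal time and positions.} The way $t_f$ is chosen plays no role
here. The targets in \cite{chen} minimize $\Delta_1^2+\Delta_2^2+\Delta_C^2$
subject to $x_{i,f}>x_i(0)$ and to given lower bounds on $x_{1,f}-x_{C,f}$,
$x_{C,f}-x_{2,f}$ and $x_U(t_f)-x_{C,f}$. These constraints bound $x_{1,f}$
only from below, so a negative $\Delta_1$ could be raised to $0$ at lower
cost. Hence $\Delta_1\geq0$, as also observed in \cite{chen}. Theorem~1 needs
nothing else about the targets.

\subsection{Optimal Control of Vehicles $1$ and $2$}

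Among admissible controls, the two vehicles solve
\begin{align}
\min J(u_1)\quad&\text{s.t. }x_1(t_f)=x_{1,f}, \label{P1}\\
\min J(u_2)\quad&\text{s.t. }x_2(t_f)\leq x_{2,f}, \label{P2}\\
&\phantom{\text{s.t. }}x_2+d_2(v_2)<x_1\text{ on }[0,t_f].\nonumber
\end{align}
In \eqref{P2}, $x_1$ may be any given trajectory.

\medskip
\textbf{Lemma 1:} Let $u$ be admissible, with speed $v$.
\begin{itemize}
\item[(a)] Unless $u\leq0$, there is an admissible $\tilde u$ with
$J(\tilde u)<J(u)$ whose speed satisfies $\tilde v\leq v$.
\item[(b)] Unless $u\geq0$, there is an admissible $\tilde u$ with
$J(\tilde u)<J(u)$ whose speed satisfies $\tilde v\geq v$.
\end{itemize}

\emph{Proof}: For (a), choose $s<r$ with $v(s)<v(r)$. Let $a$ be the last time
before $r$ at which $v$ equals $v(s)$. Let $b$ be the first such time after
$r$, or $t_f$ if there is none. Put $\tilde u=0$ on $[a,b]$ and $\tilde u=u$
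elsewhere. On $[a,b]$ we have $\tilde v=v(s)\leq v$. Elsewhere $\tilde v=v$,
because $v(b)=v(a)$ if $b<t_f$. Thus $\tilde v$ takes only values taken by
$v$, and $\tilde u$ is admissible. The energy falls by $\frac12\int_a^bu^2dt$,
which is positive since $v(r)\neq v(a)$. For (b), reverse the inequalities
between speeds. $\blacksquare$

\medskip
\textbf{Theorem 1} (\cite[Theorem 1]{chen}): If $\Delta_1\geq0$, every
minimizer of \eqref{P1} satisfies $u_1^*\geq0$. Every minimizer of \eqref{P2}
satisfies $u_2^*\leq0$.

\emph{Proof}: If $u_1^*\geq0$ fails, take $\tilde u$ from Lemma 1(b). Since
$\tilde v\geq v_1^*$, we have $D(\tilde u)\geq\Delta_1\geq0$, so
$D(\theta\tilde u)=\Delta_1$ for some $\theta\in[0,1]$. The control
$\theta\tilde u$ is admissible by convexity, reaches the target, and costs
$\theta^2J(\tilde u)<J(u_1^*)$, a contradiction.

If $u_2^*\leq0$ fails, take $\tilde u$ from Lemma 1(a). Since
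$\tilde v\leq v_2^*$, we have $\tilde x\leq x_2^*$ and
$d_2(\tilde v)\leq d_2(v_2^*)$. So $\tilde u$ meets both constraints in
\eqref{P2} at lower cost, a contradiction. $\blacksquare$

\medskip
This completes the proof of the main theorem. The rest of the section treats
the other theorems of \cite{chen}.

\medskip
\textbf{Explicit solution.} Theorems 2 and 3 of \cite{chen} concern the
problem without a safety constraint,
\begin{equation}
\min J(u)\quad\text{s.t. $u$ admissible, }D(u)=\Delta, \label{P}
\end{equation}
and are quoted there from the work of Meng and Cassandras (see \cite{meng}).
We take the shape of the solution from that work and verify it by completing a
square, which is the usual sufficiency argument for a convex problem. Write
$z_+=\max\{z,0\}$, and let $\hat u$ be the control whose speed is
$\min\{v(0)+u_{\max}t,\,v_{\max}\}$.

\medskip
\textbf{Theorem 2} (\cite[Theorems 2, 3]{chen}): If \eqref{P} is feasible, it
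has a unique minimizer $u^*$. Suppose $\Delta\geq0$. Then $u^*=0$ if
$\Delta=0$, and $u^*=\hat u$ if $\Delta=D(\hat u)$. Otherwise
\begin{equation}
u^*(t)=\min\{u_{\max},\,k(\tau-t)_+\} \label{law}
\end{equation}
for some $k>0$, where $\tau$ is the first time the speed reaches $v_{\max}$,
or $t_f$ if it never does. For $\Delta\leq0$, the same description holds for
$(-x,-v,-u)$, whose upper limits are $-u_{\min}$ and $-v_{\min}$.

\emph{Proof}: By reflection we may assume $\Delta\geq0$, and $\Delta=0$ is
trivial. The speed of $\hat u$ dominates every admissible speed. Hence
$\Delta\leq D(\hat u)$, and in the case of equality only $\hat u$ is feasible.
Now let $0<\Delta<D(\hat u)$. Put $A=u_{\max}$ and $V=v_{\max}-v(0)$, which is
then positive.

For $k>0$ define $\sigma(k)$ by $\int_0^{\sigma(k)}\min\{A,kr\}\,dr=V$, that
is,
\[
\sigma(k)=\begin{cases}\sqrt{2V/k}, & 2kV\leq A^2,\\
V/A+A/(2k), & 2kV\geq A^2.\end{cases}
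\]
Put $\tau=\min\{t_f,\sigma(k)\}$, $p(t)=k(\tau-t)_+$ and $w=\min\{A,p\}$. The
speed $v_w$ increases strictly on $[0,\tau]$ and gains at most $V$. If
$\tau<t_f$, it equals $v_{\max}$ on $[\tau,t_f]$. So $w$ is admissible and
$\tau$ has the stated meaning. For almost every $t$, the value $w(t)\in[0,A]$
is continuous in $k$, tends to $0$ as $k\to0$, and tends to $\hat u(t)$ as
$k\to\infty$. By bounded convergence and the intermediate value theorem, some
$k$ gives $D(w)=\Delta$. Fix this $k$.

Let $u$ be feasible for \eqref{P}. Then $(w-p)(u-w)\geq0$, because
$u\leq A=w<p$ wherever $w\neq p$. Therefore
\begin{align*}
J(u)-J(w)-J(u-w)&=\int_0^{t_f}w(u-w)\,dt\\
&\geq\int_0^{t_f}p(u-w)\,dt\\
&=k\,[x_u(\tau)-x_w(\tau)]\\
&=k\int_\tau^{t_f}(v_w-v_u)\,dt\geq0.
\end{align*}
The last line uses $x_u(t_f)=x_w(t_f)$, and $v_w=v_{\max}$ on $(\tau,t_f]$.
Thus $w$ is the unique minimizer. $\blacksquare$

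\medskip
To recover the form printed in \cite{chen}, put
$q=v(0)-v^*(t_f)+\tau u^*(0)$. Under \eqref{law},
$q=\int_0^\tau[u^*(0)-u^*(t)]\,dt$ is the area of a triangle and equals
$u^*(0)^2/(2k)$. So \eqref{law} reads
\[
u^*(t)=\arg\min_{0\leq z\leq u_{\max}}\frac12
\Big[z^2+\frac{u^*(0)^2(t-\tau)z}{q}\Big].
\]
For $\Delta<0$, reflection gives the same expression minimized over
$u_{\min}\leq z\leq0$. In the two extreme cases listed separately in
Theorem~2, $q=0$ and the printed expression is undefined.

Theorem 2 does not assert that the safety constraint can be dropped from
\eqref{P2}. If that constraint holds initially and $v_1(0)\geq v_2(0)$, the
signs $u_1\geq0\geq u_2$ preserve it. If $v_2(0)>v_1(0)$, the gap shrinks at
first and the constraint must be checked. Theorem~1 holds in both situations.

\subsection{Optimal Control of Vehicle $C$}

As in Theorems 4--6 of \cite{chen}, vehicle $U$ has constant speed and the
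safe distance $d_C$ is constant. Then $h(t)=x_U(t)-d_C$ is affine, and among
admissible controls vehicle $C$ solves
\begin{equation}
\min J(u_C)\ \text{ s.t. }x_C(t_f)=x_{C,f},\ \ x_C<h\text{ on }[0,t_f].
\label{PC}
\end{equation}
Three cases are distinguished in \cite{chen}:

\emph{Case 1}: $\bar x_C(t_f)<x_{C,f}<h(t_f)$.

\emph{Case 2}: $x_{C,f}<\bar x_C(t_f)<h(t_f)$.

\emph{Case 3}: $x_{C,f}<h(t_f)<\bar x_C(t_f)$.

\medskip
\textbf{Theorem 3} (\cite[Theorems 4, 5]{chen}): Suppose \eqref{PC} is
feasible. In Cases 1 and 2, its unique minimizer is that of \eqref{P} with
$\Delta=\Delta_C$. It satisfies $u_C^*\geq0$ in Case~1 and $u_C^*\leq0$ in
Case~2. The safety constraint is inactive on $(0,t_f]$, so its multiplier
($\eta_5$ in \cite{chen}) vanishes there.

\emph{Proof}: The minimizer $w$ of \eqref{P} has the stated sign by Theorem~2.
In Case 1 its position $x_w$ is convex, so it lies below its chord over
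$[0,t_f]$. In Case 2 it lies below $\bar x_C$. Either line starts at
$x_C(0)\leq h(0)$ and ends strictly below $h(t_f)$. Hence $x_w<h$ on
$(0,t_f]$, while the constraint at $t=0$ holds by feasibility. So $w$ is
feasible for the more constrained problem \eqref{PC} and is its unique
minimizer. $\blacksquare$

\medskip
In Case 3, scaling the control could bring $C$ too close to $U$. After
applying Lemma 1, we therefore restore the target by a final stretch at
constant speed. This last step is the one used in \cite{chen}.

\medskip
\textbf{Theorem 4} (\cite[Theorem 6]{chen}): If $\Delta_C\leq0$, and in
particular in Case 3, every minimizer of \eqref{PC} satisfies $u_C^*\leq0$.

\emph{Proof}: Otherwise take $\tilde u$ from Lemma 1(a), so that
$\tilde x\leq x_C^*$. For $m\in[0,t_f]$, let $w$ equal $\tilde u$ on $[0,m]$
and $0$ afterwards. Its speed is $\tilde v(\min\{t,m\})$, so it is admissible,
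and $J(w)<J(u_C^*)$. As $m$ runs from $0$ to $t_f$, $D(w)$ moves continuously
from $0\geq\Delta_C$ to $D(\tilde u)\leq\Delta_C$. Choose $m$ with
$D(w)=\Delta_C$. The safety constraint holds on $[0,m]$ and at $t_f$, since
$x_w\leq x_C^*$ there. It then holds on $[m,t_f]$, where $h-x_w$ is affine.
So $w$ is feasible and cheaper, a contradiction. $\blacksquare$

\section{Numerical Example}

A small example, in SI units, shows why the choice of interval matters. Take
the limits $1\leq v\leq33$ and $-7\leq u\leq3.3$ used in \cite{chen}, with
$v(0)=30$, $t_f=12$ and $\Delta_1=9/2$. The control equal to $-1$ on $[0,3)$,
to $1$ on $[3,9)$ and to $0$ afterwards is feasible for \eqref{P1} and has
energy $9/2$.

Switching this control off on the braking interval $[0,3)$ drives the speed to
$36$, above the limit. Lemma 1(b), with $s=0$ and $r=3$, switches it off on
$[0,6]$, until the speed has returned to $30$. The top speed remains $33$, and
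$J(\tilde u)=3/2$, $D(\tilde u)=27/2$. Scaling by $\theta=1/3$ restores the
target with energy $1/6$. The minimizer in Theorem 2 is $u^*(t)=(12-t)/128$,
with energy $9/512$.

\section{Conclusion and Future Work}

The main theorem of \cite{chen} follows from one observation: leveling an
excursion of the speed saves energy and cannot violate a speed limit. The
other five theorems need, in addition, a completed square and comparisons with
straight lines. For vehicle $C$, those comparisons use the constant speed of
$U$ and the constant distance $d_C$. A speed-dependent distance for $C$, which
\cite{chen} leaves to future work, is not treated here.

\begin{thebibliography}{9}

\bibitem{meng}
X.~Meng and C.~G. Cassandras, ``Optimal control of autonomous vehicles
approaching a traffic light,'' arXiv:1802.09600, 2018. See also ``Optimal
control of autonomous vehicles for non-stop signalized intersection
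crossing,'' \emph{Proc. of 57th IEEE Conf. on Decision and Control},
pp. 6988--6993, 2018.

\bibitem{mahbub}
A.~M.~I. Mahbub and A.~A. Malikopoulos, ``Conditions to provable system-wide
optimal coordination of connected and automated vehicles,'' \emph{Automatica},
vol.~131, art. 109751, 2021.

\bibitem{tzortzoglou}
F.~N. Tzortzoglou, L.~E. Beaver, and A.~A. Malikopoulos, ``Closed-form
characterization of constrained double-integrator optimal control,''
arXiv:2604.13007, 2026.

\bibitem{chen}
R.~Chen, C.~G. Cassandras, and A.~Tahmasbi-Sarvestani, ``Time and
energy-optimal lane change maneuvers for cooperating connected and automated
vehicles,'' arXiv:1902.08121, 2019.

\bibitem{armijos}
A.~S. Chavez Armijos, A.~Li, C.~G. Cassandras, \emph{et al.}, ``Cooperative
energy and time-optimal lane change maneuvers with minimal highway traffic
disruption,'' arXiv:2211.08636, 2022.

\bibitem{cupini}
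G.~Cupini and C.~Marcelli, ``Monotonicity properties of minimizers and
relaxation for autonomous variational problems,'' \emph{ESAIM: Control,
Optimisation and Calculus of Variations}, vol.~17, no.~1, pp. 222--242, 2011.

\end{thebibliography}
\end{document}
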